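# On the Value of Complete Samples in Learning Dictionaries from Incomplete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Soni and Hegde learn an $n\times m$ dictionary from $k$-sparse samples whose entries are each observed with probability $\rho$. They require $k\lesssim\rho\sqrt n$ and a hold-out set of $\widetilde O(m)$ complete samples. In this paper, we determine what a hold-out set of size $h$ is worth beyond their sparsity limit, for $\rho\sqrt n\ll k\ll\sqrt n$.

First, we prove a lower bound, in the noiseless model, for estimators that are polynomials of degree $o(\log^2n)$. They need about $k^2/\rho^4$ incomplete samples if $h\ll m/k$, and about $mk^2/(\rho^4h^2)$ if $m/k\le h\ll k/\rho$. Second, we give a polynomial-time algorithm that attains the latter bound, and that needs only $\widetilde O(m/\rho)$ incomplete samples once $h\gg m/k+k/\rho$. The sample requirement therefore jumps, by a factor of at least $1/\rho$, at a critical hold-out size that is far smaller than $m$.

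## 1 Introduction

### 1.1 Motivation

In dictionary learning, one receives samples $y=Ax$ with sparse random codes $x$ and must recover the columns, or *atoms*, of $A\in\mathbb R^{n\times m}$. Nguyen, Soni and Hegde [1] gave the first polynomial-time guarantee for the case where each entry of a sample is observed only with probability $\rho$. Their method handles sparsity $k=\widetilde O(\rho\sqrt n)$ with $\widetilde O(mk/\rho^4)$ incomplete samples. Its initialization also uses a hold-out set of $\widetilde O(m)$ complete samples, and they leave open whether this set can be removed.

If computation is free, the hold-out set has little to offer. The exhaustive-search estimator of Soni et al. [2, Corollary III.1], applied after adding artificial noise, predicts the missing entries of $p$ incomplete samples with relative squared error $\widetilde O(m/(\rho p)+k/(\rho n))$. So $\widetilde O(m/\rho)$ incomplete samples suffice, with no complete ones. This is the parameter count, since $A$ has $nm$ entries and each sample supplies $\rho n$ numbers.

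We ask how close an efficient method can come to this benchmark, and how many complete samples it needs in order to do so.

### 1.2 Our Contributions

We take $m=\Theta(n)$ and $\rho\ge n^{-1/4}$. The hypotheses $1/\rho-1\le k\lesssim\rho\sqrt n$ of [1] already confine $\rho$ to this range. In informal statements, $\ll$ means smaller by a factor $n^{\Omega(1)}$.

**1.** Our main result concerns low-degree polynomials, a standard proxy for efficient algorithms. We ask them only to predict one missing entry, which is easy once the dictionary has been learned.

**Theorem 1 (Informal, lower bound).** *Let $A$ be a random orthogonal matrix, and let $\rho\sqrt n\ll k\le\sqrt n$. No polynomial of degree $o(\log^2 n)$ in $h$ complete and $p$ incomplete samples predicts a missing entry asymptotically better than the guess zero if*

- *$h\ll m/k$ and $p\ll k^2/\rho^4$, or*
- *$m/k\le h\ll k/\rho$ and $p\ll mk^2/(\rho^4h^2)$.*

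**2.** We show that the second bound is tight, and that both restrictions on $h$ mark real transitions.

**Theorem 2 (Informal, algorithm).** *Let $1\ll k\ll\sqrt n$ and $h\gg m/k$. A polynomial-time algorithm learns every incoherent dictionary with spread-out atoms from $\widetilde O(mk^2/(\rho^4h^2))$ incomplete samples if $h\ll k/\rho$, and from $\widetilde O(m/\rho)$ incomplete samples if $h\gg k/\rho$.*

Thus the sparsity, the hold-out size and the number of incomplete samples in the initialization of [1] can all be improved at once. Beyond $k=\rho\sqrt n$, however, there is a critical hold-out size
$$h^*=\max(m/k,\ k/\rho).$$
Above it, the benchmark $m/\rho$ is reached in polynomial time. Below it, low-degree estimators fail even with $m/\rho^2$ incomplete samples.

For example, take $\rho=n^{-1/4}$ and $k=n^{0.45}$. The exponent of $p$ is at least $1.9$ for $h\ll n^{0.55}$. It drops to $1.8$ at $h=n^{0.55}$, decreases to $1.5$ as $h$ grows to $n^{0.7}$, and then drops to $1.25$.

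| Reference | Sparsity | Complete samples | Incomplete samples |
|---|---|---|---|
| [1] | $k\lesssim\rho\sqrt n$ | $m$ | $mk/\rho^4$ suffice |
| [2], prediction by exhaustive search | $k\lesssim\rho n$ | $0$ | $m/\rho$ suffice |
| This paper | $\rho\sqrt n\ll k\le\sqrt n$ | $h\ll m/k$ | $k^2/\rho^4$ needed |
| This paper | $k\ll\sqrt n$ | $m/k\ll h\ll k/\rho$ | $mk^2/(\rho^4h^2)$ needed and suffice |
| This paper | $1\ll k\ll\sqrt n$ | $h\gg h^*$ | $m/\rho$ suffice |
| This paper | $\sqrt n\ll k\le\rho^2n/2$ | $h\ll k^2$ | $k^2/\rho^4$ needed |

*Table 1: Sample requirements up to factors $n^{o(1)}$. "Needed" refers to low-degree estimators.*

The lower bounds are unconditional for polynomials. For general algorithms they are only evidence, and the low-degree heuristic has known exceptions [3]. For $h\ll m/k$ and for $k\gg\sqrt n$ we prove only the lower bound.

### 1.3 Techniques

Schramm and Wein [4] bound low-degree correlations by joint cumulants in models with additive Gaussian noise. Our model has no noise. We show that a low-degree polynomial nevertheless treats a sparse code as though it contained a dense Gaussian component of almost the same variance.

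The dictionary must have no informative covariance, so we draw it from the Haar measure. The cumulants then become sums over diagrams in which incomplete samples are vertices of degree at least four and complete samples are leaves. A connected diagram can carry only a limited number of leaves. Counting them gives the exponent in $ph^2$. Vertices of large degree become significant when $\rho h/k$ exceeds one, which accounts for the jump.

The algorithm averages complete samples that share an atom to obtain a weak estimate of that atom. It strengthens the estimate with fourth moments until it can tell which incomplete samples contain the atom, and then averages those samples. For $h\gg k/\rho$ the costly middle stage is unnecessary.

### 1.4 Relation to Prior Work

The closest work is [1], which builds on the complete-data algorithms of [5, 6]. Naumova and Schnass [7] give practical algorithms for incomplete data. The bounds of [2] and the minimax lower bounds of [8] concern noisy completion without computational constraints. We know of no earlier computational lower bound for the model of [1]. Auddy and Yuan [9] give low-degree evidence for a gap in fully observed independent component analysis.

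Side information is known to ease other problems, including tensor PCA [10], tensor completion [11] and sparse classification [12]. The last of these works proves a low-degree bound with labeled and unlabeled data. Our hold-out samples carry no labels and differ from the others only in their masks.

We borrow the use of Jensen's inequality and cumulants from [4]. Expansions in underlying independent variables appear in [13, 14], the law of total cumulance in [15], and Weingarten calculus for low-degree bounds in [16]. Moment matching by quadrature and Gaussian smoothing appears in [17].

In the algorithm, the tuple test is that of [5], the cubic step is a masked version of FastICA [18], and decoding by thresholding follows [6, 1]. Starting a tensor iteration from averaged samples appears in [19].

### 1.5 Organization

Section 2 sets up the model. Section 3 presents the lower bound, and Section 4 the algorithm. Their proofs are in Appendices A and B.

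## 2 Preliminaries

**Notation.** We write $A_j$ for the $j$th column of $A$, $L=\log n$, and $q=k/m$. The operator $\mathcal P_\Gamma$ zeroes the entries outside $\Gamma$. Joint cumulants are denoted by $\kappa(\cdot)$, and $\kappa_\ell$ is the $\ell$th cumulant of one code entry. For partitions, $\vee$ is the join and $\#$ counts parts. "W.h.p." means with probability $1-n^{-\omega(1)}$. Constants $C$ may depend on the fixed parameters below, and $n$ is sufficiently large.

**Definition 1 (Closeness).** A matrix is $\delta$-close to $A$ if, after a permutation and sign changes of its columns, each column is within $\delta$ of the corresponding atom.

**Assumption 1.** For a constant $K$, we have $n\le m\le Kn$ and $\|A\|\le K$. The atoms have unit norm, $|\langle A_i,A_j\rangle|\le L/\sqrt n$ for $i\ne j$, and $\|A\|_{\max}\le L/\sqrt n$.

**Assumption 2.** The code entries are independent. Each is zero with probability $1-q$, and otherwise is a copy of $\xi$. The law of $\xi$ is fixed, known, symmetric and sub-Gaussian, with variance one and $|\xi|\ge c_0>0$.

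**Assumption 3.** We receive $h$ complete samples $Ax$ and $p$ incomplete samples $(\Gamma,\mathcal P_\Gamma Ax)$, all independent. A mask $\Gamma$ contains each coordinate independently with probability $\rho\ge n^{-1/4}$.

Compared with [1], we use independent code entries, so that $k$ is the mean sparsity. We also fix the incoherence parameter at $L$, allow a factor $L$ in the max-norm, and do not use democracy.

**Definition 2 (Haar model).** Here $m=n$ and $A$ is Haar distributed on $O(n)$. The variable $\xi$ is a standard Gaussian conditioned to have magnitude at least one, then rescaled to unit variance.

The Haar model satisfies Assumption 1 w.h.p.

**Definition 3 (Prediction error).** Draw one more incomplete sample $y^{(0)}$, with its first entry hidden. The relative error of a predictor $f$ is $q^{-1}\mathbb E(f-y^{(0)}_1)^2$. Let $\mathrm{MMSE}_D$ be its infimum over polynomials of degree at most $D$ in all observed values, with coefficients that depend arbitrarily on the masks.

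In the Haar model, $f=0$ has relative error one.

## 3 A Low-Degree Lower Bound

**Theorem 3.** *Fix $\epsilon>0$ and let $D=o(\log^2n)$. In the Haar model, $\mathrm{MMSE}_D=1-o(1)$ in each of the following cases.*

*(a) $k\le\sqrt n$, $\ n/k\le h\le n^{-\epsilon}k/\rho$, and $p\le n^{1-\epsilon}k^2/(\rho^4h^2)$.*

*(b) $n^{\epsilon}\rho\sqrt n\le k\le\sqrt n$, $\ h=o(n/k)$, and $p\le n^{-\epsilon}k^2/\rho^4$.*

*(c) $n^{1/2+\epsilon}\le k\le\rho^2n/2$, $\ h\le n^{-\epsilon}k^2$, and $p\le n^{-\epsilon}k^2/\rho^4$.*

Case (c) shows that past sparsity $\sqrt n$, even the $\widetilde O(m)$ complete samples of [1] do not lower the bound. Applying the theorem in dimension $m$ and discarding all but $n$ rows gives the same bounds for random overcomplete tight frames.

The proof rests on three lemmas. In the first two, $x$ is a single code entry of the Haar model, $q\le1/2$, and $D\ge1$.

**Lemma 1.** *There is $\Lambda_0=e^{O(\sqrt D)}$ such that every polynomial $Q$ of degree at most $D+1$ satisfies, for all $\ell\ge1$,*
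$$\mathbb E\,Q^{(\ell)}(x)^2\le\Lambda_0^\ell\,q^{-1}\operatorname{Var}Q(x).$$

Since $\Lambda_0=n^{o(1)}$, the sparse entry controls derivatives almost as well as Gaussian noise of variance $q$ would. For the complete samples we need a more literal form of this statement.

**Lemma 2.** *Let $\sigma^2=q/(8\Lambda_0)$, and let $g$ be standard Gaussian. There is a symmetric variable $z$, independent of $g$, such that $z+\sigma g$ and $x$ have the same moments up to order $2D$. Moreover, $0\le\mathbb Ez^r\le\mathbb Ex^r$ for $r\le2D$.*

The last lemma says that each additional group of columns in a Haar cumulant costs a factor $1/N$. Orders of this kind are known at fixed degree [20]. We need uniformity in the degree, so we include a proof.

**Lemma 3.** *Let $U$ be Haar distributed on $O(N)$, and let $\mathcal B$ be a partition of a set of $s\ge2$ slots, with $N\ge s^2$. For all vectors $v_e,w_e$,*
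$$\kappa\Big(\prod_{e\in B}\langle v_e,Uw_e\rangle:B\in\mathcal B\Big)=\sum_{\pi,\tau}C_N(\pi,\tau,\mathcal B)\prod_{\{e,e'\}\in\pi}\langle v_e,v_{e'}\rangle\prod_{\{e,e'\}\in\tau}\langle w_e,w_{e'}\rangle,$$
*where $\pi,\tau$ range over pairings of the slots. With $c=\#(\tau\vee\mathcal B)$,*
$$|C_N(\pi,\tau,\mathcal B)|\le s^{5s}N^{-s/2-(c-1)}.$$

## 4 A Matching Learning Algorithm

Write $\phi_\theta(v)=\operatorname{sgn}(v)\mathbf 1\{|v|\ge\theta\}$. For an incomplete sample, put $\tilde y=\rho^{-1}\mathcal P_\Gamma y$.

The algorithm uses the following statistic of a vector $b$ and two incomplete samples $y,y'$. Assign each coordinate independently and uniformly to one of four sets $I_0,\dots,I_3$. Let $\tilde y_r=4\mathcal P_{I_r}\tilde y$ and $s_r=\langle b,\tilde y_r\rangle$. Define $s_r'$ from $y'$ using the same sets, and put
$$\psi(b)=\tilde y_0\,\big(s_1s_2s_3-s_1s_2's_3'-s_1's_2s_3'-s_1's_2's_3\big).$$

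> **Algorithm 1: Learning with a small hold-out set**
>
> Form disjoint sets $\mathcal H_1,\mathcal H_2,\mathcal H_3$ of $h_1=\min(\lfloor h/3\rfloor,m)$ complete samples each. Set $\ell=\lceil3/\epsilon\rceil$, $R_0=L^5m/h_1$, $R_*=\rho/(qL^8)$, and $T=\max(0,\lceil\log_2(R_0/R_*)\rceil)$. If $T>0$, divide half of the incomplete samples into $T$ equal batches.
>
> 1. **Seeding.** For each tuple $(u_1,\dots,u_\ell)$ from $\mathcal H_1$, form $b=\sum_{u\in\mathcal H_2}\omega(u)u$, where
> $$\omega(u)=\phi_{c_0^2/2}(\langle u_1,u\rangle)\prod_{r\ge2}\big|\phi_{c_0^2/2}(\langle u_r,u\rangle)\big|.$$
> 2. **Amplification.** For each batch in turn, replace every $b$ by the average of $\psi(b)$ over disjoint pairs from the batch, with fresh sets $I_r$ for each pair.
> 3. **Decoding.** For each $b$ and each power of two $\theta\in[1/n,1]$, form the candidate $v=\sum\phi_\theta(\langle b,\tilde y\rangle)\tilde y$, summing over the unused incomplete samples.
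> 4. **Validation.** Accept $v$ if $\sum_{u\in\mathcal H_3}\langle v,u\rangle^4\ge(1-L^{-5})\,h_1q\,\mathbb E\xi^4$.
>
> Vectors $b$ and $v$ are normalized when formed, and zero vectors are discarded.
>
> **Output:** a maximal set of accepted candidates with pairwise inner products at most $1/2$ in magnitude.

**Theorem 4.** *Fix $\epsilon>0$. Suppose that Assumptions 1–3 hold, that $n^\epsilon\le k\le n^{1/2-\epsilon}$ and $h\ge L^{30}m/k$, and that*
$$p\ge\begin{cases}L^{9}\,m/\rho&\text{if }h\ge L^{14}k/\rho,\\ L^{45}\,mk^2/(\rho^4h^2)&\text{otherwise.}\end{cases}$$
*With probability $1-O(1/n)$, Algorithm 1 returns a matrix that is $L^{-2}$-close to $A$. If surplus samples are discarded, it uses $n^{O(1/\epsilon)}$ arithmetic operations.*

This is finer than the $O(1/\log n)$ accuracy of the initialization in [1]. We have not optimized the logarithms.

Call a vector **$R$-good for atom $j$** if some multiple $b$ of it satisfies
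$$\langle b,A_j\rangle=1,\qquad\max_{i\ne j}|\langle b,A_i\rangle|\le L^{-4},\qquad\|b\|_\infty\le1,\qquad\|b\|^2\le R.$$
The next four lemmas, stated under the hypotheses of Theorem 4, analyze the four steps.

**Lemma 4.** *With probability $1-O(1/n)$, every atom has an $R_0$-good seed.*

**Lemma 5.** *Let $b$ be $R$-good for $j$, with $R_*\le R\le k$. The average of $\psi(b)$ over $N\ge L^{33}nq^2R^2/\rho^4$ fresh pairs is $R/2$-good for $j$ w.h.p.*

**Lemma 6.** *Let $b$ be $R_*$-good for $j$. With $N\ge L^9m/(2\rho)$ fresh samples, decoding w.h.p. produces a candidate within $L^{-3}$ of $\pm A_j$.*

**Lemma 7.** *W.h.p., validation accepts every candidate within $L^{-3}$ of some $\pm A_j$, and every accepted candidate is within $L^{-2}$ of some $\pm A_j$.*

Finally, we state the two results in terms of the same task.

**Corollary 1.** *Consider the Haar model with $\rho\le1/2$.*

*(i) Under the hypotheses of Theorem 4, a polynomial-time predictor has relative error $o(1)$.*

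*(ii) Let $n^\epsilon\rho\sqrt n\le k\le n^{1/2-\epsilon}$. Then (i) applies with $h=\widetilde O(h^*)$ and $p=\widetilde O(n/\rho)$, whereas $\mathrm{MMSE}_D=1-o(1)$ for $h\le n^{-\epsilon}h^*$, $p\le n/\rho^2$ and $D=o(\log^2n)$.*

## Appendix A. Analysis of the Lower Bound

### A.1 Sparse codes as noise

*Proof of Lemma 1.* Rescaling changes $\Lambda_0$ by a constant factor, so let $\xi$ be a standard Gaussian conditioned on $|\xi|\ge1$. Let $\|\cdot\|$ be the Gaussian $L^2$ norm, and put $M=D+1$. We first show
$$\|Q\|^2\le e^{O(\sqrt D)}\,\mathbb EQ(\xi)^2,\tag{1}$$
which is a special case of the estimates in [21].

The Hermite expansion gives $\|Q'\|\le\sqrt M\|Q\|$ and $|Q(0)|\le\sqrt{M+1}\|Q\|$. Hence $|Q^{(\ell)}(0)|\le\sqrt{M+1}\,M^{\ell/2}\|Q\|$. Let $Q_N$ be the Taylor polynomial of $Q$ at zero of degree $N=\lceil C'\sqrt M\rceil$, where $C'\ge4e$. On $[-2,2]$,
$$|Q-Q_N|\le\sqrt{M+1}\sum_{\ell>N}(2e\sqrt M/\ell)^\ell\|Q\|\le\sqrt{M+1}\,(2e/C')^N\|Q\|.$$
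Expanding in Legendre polynomials on $[1,2]$ gives $\sup_{[-1,1]}|Q_N|\le C^N\|Q_N\|_{L^2[1,2]}$. Therefore, with an absolute constant $C_1$,
$$\|Q\|\le(\mathbb EQ(\xi)^2)^{1/2}+\sup_{[-1,1]}|Q|\le C_1^N(\mathbb EQ(\xi)^2)^{1/2}+C_1^N\sqrt{M+1}\,(2e/C')^N\|Q\|.$$
For large $C'$ the last term is at most $\|Q\|/2$, which proves (1).

Now subtract a constant so that $Q(0)=0$. Then $\operatorname{Var}Q(x)\ge q(1-q)\mathbb EQ(\xi)^2$, while
$$\mathbb EQ^{(\ell)}(x)^2\le Q^{(\ell)}(0)^2+C\|Q^{(\ell)}\|^2\le CM^{\ell+1}\|Q\|^2.$$
Combining these with (1) proves the lemma. ∎

*Proof of Lemma 2.* Define the functional that undoes Gaussian smoothing,
$$\mathcal L(Q)=\sum_{r\ge0}\frac{(-\sigma^2/2)^r}{r!}\,\mathbb EQ^{(2r)}(x).$$
If $\deg Q\le D+1$, then Leibniz's rule, Cauchy–Schwarz and Lemma 1 give $|\mathbb E(Q^2)^{(2r)}(x)|\le(4\Lambda_0)^rq^{-1}\mathbb EQ(x)^2$. For $Q\neq0$ it follows that
$$\mathcal L(Q^2)\ge\big(1-q^{-1}(e^{q/4}-1)\big)\mathbb EQ(x)^2>0.$$
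Also $\mathcal L(1)=1$. By Gauss quadrature, $\mathcal L$ agrees up to degree $2D+1$ with expectation under a finitely supported probability law. Since $\mathcal L$ vanishes on odd polynomials, we may symmetrize this law. Let $z$ have the resulting law.

By the definition of $\mathcal L$, the moments of $z+\sigma g$ match those of $x$. The last claim holds because every term in the binomial expansion of $\mathbb E(z+\sigma g)^r$ is nonnegative. ∎

We will use a multivariate consequence of Lemma 1. Let $F$ have degree at most $D$ in independent variables, each distributed as $x$ or as $\sigma g$. For a multi-index $\alpha$, let $\nu(\alpha)$ be the number of distinct $x$-variables in $\alpha$ plus its total order in the Gaussian variables. Then
$$\sum_\alpha q^{\nu(\alpha)}(8D\Lambda_0)^{-|\alpha|}(\mathbb E\,\partial^\alpha F)^2\le\mathbb EF^2.\tag{2}$$
For one $x$-variable, Lemma 1 bounds the term of order $\ell\ge1$ by $2^{-\ell}\operatorname{Var}F$. For one Gaussian variable, use $\mathbb EF^2=\sum_\ell\sigma^{2\ell}(\mathbb EF^{(\ell)})^2/\ell!$. In both cases the map from $F$ to its weighted mean derivatives is a contraction of Hilbert spaces. A tensor product of contractions is a contraction, which gives (2).

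### A.2 Haar cumulants

*Proof of Lemma 3.* The Weingarten formula [20] states that, for a set $S$ of slots,
$$\mathbb E\prod_{e\in S}\langle v_e,Uw_e\rangle=\sum_{\pi,\tau}\mathrm{Wg}_N(\pi,\tau)\prod_\pi\langle v_e,v_{e'}\rangle\prod_\tau\langle w_e,w_{e'}\rangle.$$
Here $\mathrm{Wg}_N$ is the inverse of the matrix $(N^{\#(\pi\vee\tau)})$ indexed by the pairings of $S$. The moment–cumulant formula now gives the claimed expansion, with
$$C_N=\sum_{\mathcal Q\ge\mathcal B\vee\pi\vee\tau}(-1)^{\#\mathcal Q-1}(\#\mathcal Q-1)!\prod_{S\in\mathcal Q}\mathrm{Wg}_N(\pi|_S,\tau|_S).\tag{3}$$
This is a rational function of $N$.

*Order at infinity.* Fix $s=2r$. Let $v_e$ be the basis vector indexed by the $\pi$-pair of $e$, and $w_e$ the one indexed by its $\tau$-pair. Only the term $(\pi,\tau)$ survives. So $N^{r}C_N$ is the joint cumulant of monomials $F_B$ in the $r\times r$ corner $G$ of $\sqrt NU$. The parts of $\tau\vee\mathcal B$ divide the columns of $G$ into $c$ groups, and each $F_B$ uses only one group.

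The corner has density proportional to $\det(I-G^TG/N)^{(N-2r-1)/2}$ on $\|G\|<\sqrt N$ [22]. This expression equals $e^{-\|G\|_F^2/2+W}$, where
$$W=\sum_{u\ge1}N^{-u}\Big[\frac{2r+1}{2u}\operatorname{tr}(G^TG)^u-\frac1{2(u+1)}\operatorname{tr}(G^TG)^{u+1}\Big].$$
For large $N$ it is at most $e^{-\|G\|_F^2/4}$. We may therefore discard $\|G\|_F>N^{1/10}$ and integrate term by term, which gives asymptotic expansions of all moments in powers of $1/N$. The cumulant thus has the expansion
$$\sum_{t\ge0}\frac1{t!}\,\kappa_{\rm Gauss}\big((F_B)_B,W,\dots,W\big),$$
with $t$ copies of $W$.

Gaussian columns are independent, so a term vanishes unless the monomials chosen from $W$ link all $c$ groups. A monomial of order $N^{-u}$ involves at most $u+1$ columns, and so reduces the number of groups by at most $u$. Hence $N^{r+c-1}C_N$ is bounded as $N\to\infty$.

*Uniformity.* Let $\zeta$ be complex with $|\zeta|\ge s^2$. The matrix $(\zeta^{\#(\pi\vee\tau)-|S|/2})$ has unit diagonal, and its absolute off-diagonal row sums equal
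$$\prod_{0\le i<|S|/2}(1+2i/|\zeta|)-1<1/2.$$
So $|\mathrm{Wg}_\zeta|\le2|\zeta|^{-|S|/2}$, and $C_\zeta$ has no poles in this region. By (3), on the circle $|\zeta|=s^2$,
$$|\zeta^{r+c-1}C_\zeta|\le s^{2s}\cdot s^s\cdot s!\cdot2^s\le s^{5s}.$$
The function is bounded at infinity, so the maximum principle extends this bound to all $|\zeta|\ge s^2$. ∎

### A.3 Proof of Theorem 3

Let $\Lambda$ denote a factor $(e^{\sqrt D}L)^{O(1)}=n^{o(1)}$ that may change between lines. We may assume $p\ge1$. Put $\gamma=\rho h/k$ in case (a), and $\gamma=\rho\sqrt n/k$ otherwise. In all three cases,
$$q\le\rho^2,\qquad\gamma\le n^{-\epsilon},\qquad p\rho^2\gamma^2/n\le n^{-\epsilon}.\tag{4}$$
Since $\mathbb E(y_1^{(0)})^2=q$, it suffices to prove, uniformly over predictors $f$ of degree at most $D$,
$$|\mathbb E\,y_1^{(0)}f|\le o(1)\sqrt{q\,\mathbb Ef^2}.\tag{5}$$

**Step 1: conditioning.** We treat the complete samples according to the case.

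- In (a), replace their codes by $z^{(l)}+\sigma g^{(l)}$, with independent entries as in Lemma 2. Neither side of (5) changes. Condition on $Z=(z^{(1)},\dots,z^{(h)})$, and put $J=\emptyset$.
- In (b), let $J$ be the union of their supports. Condition on their codes and on the atoms in $J$. The complete samples become constants, which we absorb into $f$.
- In (c), regard them as samples with mask $[n]$, and put $J=\emptyset$.

Condition also on the masks, and write $\mathbb E'$ for the conditional expectation. Let $N=n-|J|$. The atoms outside $J$ form a matrix $VU$, where $V$ is a fixed $n\times N$ isometry and $U$ is Haar on $O(N)$. Put
$$P=VV^T,\qquad y_*=\sum_{j\notin J}A_{1j}x_j^{(0)}.$$
We have $\mathbb E(y_1^{(0)}-y_*)^2=q\,\mathbb E|J|/n=o(q)$, so it is enough to prove (5) for $y_*$.

With probability $1-o(1)$, we have $N\ge n/2$ and, for all distinct incomplete samples $i,i'$ (including sample $0$),
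$$|\Gamma_i|\le2\rho n,\qquad\sum_{a\in\Gamma_i,\,a'\in\Gamma_{i'}}P_{aa'}^2\le4\rho^2n,\qquad\sum_{a\in\Gamma_0}P_{1a}^2\le n^{-\epsilon/2}.\tag{6}$$
The first two bounds follow from Chernoff's inequality, because $\sum_{a}P_{aa'}^2\le1$, $\rho^2n\ge\sqrt n$ and $p\le n^3$. The last sum is zero in (a) and (c). In (b) it has mean at most $\rho\le n^{-\epsilon}$, so Markov's inequality applies.

Since $\mathbb E'y_*^2\le q$, the exceptional event contributes only $o(1)\sqrt{q\,\mathbb Ef^2}$. We assume from now on that it does not occur.

**Step 2: expansion into diagrams.** Let $Y$ list all entries, observed or not, of the samples that are still random. For every polynomial $f$,
$$\mathbb E'[y_*f(Y)]=\sum_{d\ge0}\frac1{d!}\sum_{v_1,\dots,v_d}\kappa(y_*,Y_{v_1},\dots,Y_{v_d})\;\mathbb E'\partial_{v_1}\cdots\partial_{v_d}f.\tag{7}$$
For the formal series $f=e^{\langle t,Y\rangle}$ this is the definition of cumulants, and comparing coefficients of $t$ gives it for monomials.

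Number the arguments of the cumulant by *slots* $0,\dots,d$. Let $a_e$ be the row of slot $e$, with $a_0=1$. The law of total cumulance writes the cumulant as a sum over partitions $\mathcal B$ of the slots. Each term is the joint cumulant, over $U$, of the cumulants of the parts given $A$. These inner cumulants are as follows.

- A part that meets two samples gives zero.
- In (a), a part inside complete sample $l$ gives $(Az^{(l)})_{a_e}$ if it is a singleton, and a constant otherwise.
- Any other part $B$ gives $\kappa_{|B|}\sum_{j\notin J}\prod_{e\in B}A_{a_ej}$ plus a constant, which is zero if $0\in B$. The whole expression vanishes for odd $|B|$. By orthogonality it is constant for $|B|=2$.

Constants do not affect joint cumulants of order two or more. So the only surviving term with a part of size two has $d=1$, and it contributes
$$T_0=q\sum_{a\in\Gamma_0}P_{1a}\,\mathbb E'\,\partial f/\partial y_a^{(0)}.$$

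To the other terms we apply Lemma 3. We take $v_e$ to be row $a_e$ of $V$, and $w_e$ to be a basis vector or $z^{(l)}$. The result is a sum over *diagrams* $\mathcal G$ with $s=d+1\ge4$ slots. A diagram consists of:

- a partition $\mathcal B$ into *blocks* of even size at least four and, in case (a), singletons called *leaves*, with slot $0$ in a block $B_0$;
- two pairings $\pi,\tau$ of the slots;
- a grouping of the blocks into *classes*, recording which blocks lie in the same sample and, in case (c), whether that sample is complete.

There are $s^{O(s)}$ diagrams with $s$ slots. A *labelling* assigns distinct samples to the classes, with sample $0$ for the class of $B_0$. It also assigns an index $l_e\in[h]$ to each leaf and a row to each nonzero slot. Call the $c$ parts $\mathcal C$ of $\tau\vee\mathcal B$ *components*. The diagram contributes
$$T_{\mathcal G}=\frac{C_N(\pi,\tau,\mathcal B)}{d!}\prod_{\text{blocks }B}\kappa_{|B|}\sum_{\text{labellings}}\chi\prod_{\{e,e'\}\in\pi}P_{a_ea_{e'}}\;\mathbb E'\partial_{v_1}\cdots\partial_{v_d}f,$$
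where
$$\chi=\prod_{\mathcal C}\ \sum_{j\notin J}\ \prod_{\text{leaves }e\in\mathcal C}z_j^{(l_e)}.$$
The moment–cumulant formula gives $|\kappa_\ell|\le q\,\ell^{O(\ell)}$.

**Step 3: bounding one diagram.** Call a pair of $\pi$ a *loop* if both slots are nonzero and lie in the same class. Let $r$ be the number of loops. Summing over the two rows of a loop produces the operator $\sum_{j\notin J}\partial^2/\partial x_j^2$ in the code of that sample.

Carry out these sums first. Let $\mathcal Df$ be the resulting derivative, which depends on the remaining labels. We claim that
$$\sum_{\text{remaining labels}}(\mathbb E'\mathcal Df)^2\le\Lambda^s\,n^r\,q^{-(d-r)}\,\mathbb E'f^2.\tag{8}$$

By Jensen's inequality, we may condition on $A$. Since $A$ is orthogonal, the sum of squares over rows equals the corresponding sum over code coordinates. For leaves, these are the coordinates of $\sigma g^{(l)}$. Cauchy–Schwarz moves the sum in each loop outside the square at cost $n$. Every multi-index $\alpha$ that now appears has $|\alpha|=d$ and $\nu(\alpha)\le d-r$, and it appears at most $d!$ times. So (8) follows from (2).

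The same argument, with (6), gives $T_0^2\le\Lambda n^{-\epsilon/2}q\,\mathbb E'f^2$.

Now apply Cauchy–Schwarz to $T_{\mathcal G}$ over the remaining labels. Only observed rows contribute, since $f$ does not depend on the others. Charge to each pair of $\pi$ its share of $n^rq^{-(d-r)}$ and, unless it is a loop, its sum of $P_{a_ea_{e'}}^2$. By (6), the charges are at most the following.

| Pair | Charge |
|---|---|
| loop | $n/q$ |
| pair containing slot $0$ | $1/q$ |
| other pair, both slots in incomplete samples | $4\rho^2n/q^2$ |
| other pair, one slot in a complete sample | $2\rho n/q^2$ |
| other pair, both slots in complete samples | $n/q^2$ |

Give a slot weight $2\rho\sqrt n/q$ if its sample is incomplete, and $\sqrt n/q$ otherwise. Each charge is at most the product of its two slot weights; for loops this uses $q\le\rho^2$. The pair containing slot $0$ saves a further factor $q/(\rho^2n)$.

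Consider cases (a) and (b). Suppose there are $\beta$ blocks and $\lambda$ leaves, of which $\lambda_{\mathcal C}$ lie in component $\mathcal C$. The classes have at most $p^{\beta-1}$ labellings, and Lemma 3 gives $C_N^2\le\Lambda^sn^{-s-2c+2}$. Summing $\chi^2$ over the leaf indices and using $k=qn$, we obtain $T_{\mathcal G}^2\le\Xi_{\mathcal G}\,\mathbb E'f^2$, where
$$\Xi_{\mathcal G}=\Lambda^s\,\frac{qn}{\rho^2}\,p^{\beta-1}q^{2\beta}\Big(\frac{\rho\sqrt n}k\Big)^{s-\lambda}\prod_{\mathcal C}W_{\lambda_{\mathcal C}}.\tag{9}$$
Here $W_0=1$ and
$$W_u=n^{-2}\Big(\frac{\sqrt n}k\Big)^u\sum_{j,j'}\big((ZZ^T)_{jj'}\big)^u\qquad(u\ge2).$$

**Step 4: counting leaves.** This step concerns case (a) only. Each $\lambda_{\mathcal C}$ is even. A component is a connected graph whose vertices are its blocks and leaves and whose edges are pairs of $\tau$. Its number of edges is at least its number of vertices minus one, so
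$$\lambda_{\mathcal C}-2\le\sum_{\text{blocks }B\subseteq\mathcal C}(|B|-2).\tag{10}$$

The product $\prod W_{\lambda_{\mathcal C}}$ is a polynomial in $Z$ of degree at most $2D$ with nonnegative coefficients. By Lemma 2, its mean does not decrease if we replace $Z$ by a matrix $X$ of true codes. After this replacement,
$$W_u\le\frac hn\Big(\frac h{\sqrt n}\Big)^{u-2}\Theta^u,\qquad\Theta=\max\Big(\frac{\|X^TX\|_F}{k\sqrt h},\ \frac{\|XX^T\|_{\max}}{qh}\Big).$$

We bound the moments of $\Theta$. Suppose $w_1,\dots,w_M$ are independent and $\mathbb E|w_i|^u\le\theta(Cu)^u$ for all integers $u\ge1$. Expanding the $t$th power over set partitions gives
$$\Big\|\sum_i|w_i|\Big\|_{L^t}\le Ct^2\max(1,M\theta).$$
Take $t=D+\lceil L\rceil$. This inequality gives three bounds on $L^t$ norms:

- $Ct^2k$ for a diagonal entry of $X^TX$;
- $Ct^2$ for an off-diagonal entry of $X^TX$, since $nq^2\le1$;
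- $Ct^2qh$ for a diagonal entry of $XX^T$, since $qh\ge1$.

The largest entry of $XX^T$ is on its diagonal, and taking the maximum costs $n^{1/t}\le e$. The hypotheses of (a) give $k\ge\sqrt{\rho n}\ge1/\rho$, and hence $h\le k^2$. Therefore $\|\Theta\|_{L^t}\le Ct^2$.

Let $c_+$ count the components that contain leaves. Since $h\ge\sqrt n$, (10) yields
$$\mathbb E\prod_{\mathcal C}W_{\lambda_{\mathcal C}}\le\Lambda^s\Big(\frac hn\Big)^{c_+}\prod_B\Big(\frac h{\sqrt n}\Big)^{|B|-2}.\tag{11}$$

**Step 5: summation.** In (a) we have $h/n\le n^{-\epsilon}$, and in (b) there are no leaves. From (9), (11) and (4),
$$\mathbb E\,\Xi_{\mathcal G}\le\Lambda^sq\,n^{-\epsilon c_+}\,\gamma^{|B_0|-2}\prod_{B\ne B_0}\frac{p\rho^2}n\gamma^{|B|-2}\le\Lambda^sq\,n^{-\epsilon w},$$
where $w=c_++\sum_B(|B|-3)$.

In case (c) there are no leaves. A block in a complete sample has $h$ in place of $p$ and $1$ in place of $\rho$. It contributes $(h/k^2)(\sqrt n/k)^{|B|-4}\le n^{-\epsilon(|B|-3)}$, so the same final bound holds.

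By (10) and $|B|\ge4$,
$$s\le2c_++\sum_B(2|B|-2)\le6w.$$
Apply Cauchy–Schwarz over the conditioned variables and sum over diagrams. Their total contribution to (5) is at most
$$\sqrt{q\,\mathbb Ef^2}\;\sum_{s\ge4}\big(\Lambda n^{-\epsilon/12}\big)^s=o(1)\sqrt{q\,\mathbb Ef^2}.$$
Together with the bound on $T_0$, this proves (5). ∎

## Appendix B. Analysis of Algorithm 1

### B.1 Concentration

We use Bernstein's inequality in the following form. A sum of independent terms with total variance $V$, each bounded by $M$, deviates from its mean by at most $C(L\sqrt V+L^2M)$ w.h.p.

When terms are bounded only w.h.p., we truncate them. This changes their means by $n^{-\omega(1)}$, because all second moments below are polynomially bounded. We may assume that the number of samples is polynomial in $n$.

W.h.p., every code has at most $2k$ nonzero entries, each of magnitude at most $L$. For a fixed vector $c$, w.h.p.,
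$$|\langle c,x\rangle|\le C\big(L\sqrt q\,\|c\|+L^3\|c\|_\infty\big).\tag{12}$$
Put $\Delta=A^TA-I$. Applying (12) to the rows of $A$ and $\Delta$, and using $k\ge n^\epsilon$, gives
$$\|Ax\|_\infty,\ \|\Delta x\|_\infty\le CL\sqrt q.\tag{13}$$
Bernstein's inequality over the mask then gives, for fixed $b$,
$$|\langle b,\tilde y-y\rangle|\le CL^3\sqrt{q/\rho}\,\big(\|b\|+\|b\|_\infty/\sqrt\rho\big).\tag{14}$$
Note that $q/\rho^2\le n^{-\epsilon}$, so $\rho R_*\ge1$. Let $b$ be $R$-good for $j$ with $R\ge R_*$, scaled so that $\langle b,A_j\rangle=1$. By (12) and (14), w.h.p.,
$$|\langle b,\tilde y\rangle-x_j|\le C\big(L^3\sqrt{qR/\rho}+1/L\big).\tag{15}$$
Bounds (14) and (15) also hold for each $\tilde y_r$, which has observation rate $\rho/4$.

### B.2 Seeding

*Proof of Lemma 4.* For independent complete samples, $\langle u,u'\rangle=\langle x,x'\rangle+\langle\Delta x',x\rangle$. By (12) and (13), the last term is $O(L^2\sqrt{qk}+L^4\sqrt q)=o(1)$ w.h.p. So the thresholded inner product is zero for disjoint supports. It equals $\operatorname{sgn}(x_jx_j')$ for supports that meet only in $j$.

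Let $t=qh_1$, so that $L^{29}\le t\le k$. W.h.p., each atom $j$ occurs in between $t/2$ and $2t$ samples of each set $\mathcal H_i$. Given $\ell$ samples that contain $j$, their remaining supports are pairwise disjoint with probability at least $1-\ell^2k^2/m\ge1/2$. Hence w.h.p. $\mathcal H_1$ contains such a tuple for each $j$. Fix one, and call its remaining supports *petals*.

A sample in $\mathcal H_2$ that does not contain $j$ can have $\omega\ne0$ only if it meets every petal. This has probability at most $(2kq)^\ell=O(n^{-6})$. A union bound over atoms and samples excludes it.

W.h.p., only $O(tn^{-2\epsilon}+L^2)=o(t/L)$ samples contain $j$ and meet a petal. All other samples containing $j$ have $\omega=\operatorname{sgn}(x_j)$, up to one common sign. So the seed is $b=Az$, where $z=\sum_u\omega(u)x(u)$ satisfies $|z_j|\ge c_0t/4$.

For $i\ne j$, the number of samples containing both $i$ and $j$ has mean $tq\le1$. Thus $|z_i|\le CL^3$ w.h.p. Also $\|z\|_1\le4tkL$, so $\sum_{i\ne j}z_i^2\le CL^4tk$. By (13), both $\|b\|_\infty$ and $\|A^Tb-z\|_\infty$ are $O(tL\sqrt q)$.

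Dividing $b$ by $\langle b,A_j\rangle=(1+o(1))z_j$ gives the required bounds, with squared norm $O(L^4k/t)\le R_0$. ∎

### B.3 Amplification

*Proof of Lemma 5.* The statistic is homogeneous in $b$, so scale $b$ to have $\langle b,A_j\rangle=1$. Put $c=A^Tb$ and $v=\sum_ic_i^3A_i$.

*Mean.* Four coordinates can fall in $I_0,\dots,I_3$ respectively only if they are distinct. The three subtracted terms in $\psi$ remove the products of covariances. Therefore
$$\mathbb E\psi(b)_a=\kappa_4\sum_iA_{ai}\sum_{\substack{a_1,a_2,a_3\text{ distinct}\\\text{and different from }a}}w_{a_1i}w_{a_2i}w_{a_3i},\qquad w_{ai}=b_aA_{ai},$$
where $\kappa_4=q\,\mathbb E\xi^4-3q^2\ge q/2$.

Put $S_{r,i}=\sum_aw_{ai}^r$. Then $S_{2,i}\le L^2R/n$ and $|S_{3,i}|\le L^3R/n^{3/2}$. Without the restriction involving $a$, the inner sum is $c_i^3-3c_iS_{2,i}+2S_{3,i}$. The restriction changes it by at most $3|w_{ai}|(2c_i^2+3S_{2,i})$, which alters coordinate $a$ of $\mathbb E\psi(b)/\kappa_4$ by at most $C|b_a|L^4R/n$. Since $\|c\|^2\le K^2R$,
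$$\|\mathbb E\psi(b)/\kappa_4-v\|\le CL^4R^{3/2}/n\le n^{-1/4}.$$

*Fluctuation.* By (15), the scalar factor in $\psi$ is at most $M=C(L^5\sqrt{qR/\rho})^3$ w.h.p. For a unit vector $w$, we have $\mathbb E\langle w,\tilde y_0\rangle^2\le Cq/\rho$, and $|\langle w,\tilde y_0\rangle|\le CL^3$ w.h.p.

The hypotheses give $N\ge L^{17}n/\rho^2$, so the variance term dominates in Bernstein's inequality. In direction $w$, the average of $\psi/\kappa_4$ therefore deviates from its mean by at most
$$\frac{CML}{q}\sqrt{\frac q{\rho N}}\le\frac{CL^{16}qR^{3/2}}{\rho^2\sqrt N}=o\big(\sqrt{R/n}\big).$$
We apply this to all atoms and all coordinate vectors.

*Signal.* We have $\sum_i|c_i|^3\le K^2R$ and $R\le n^{1/2-\epsilon}$. By Assumption 1,
$$\langle v,A_i\rangle=c_i^3+O(Ln^{-\epsilon}),\qquad\|v\|_\infty=O(Ln^{-\epsilon}),\qquad\|v\|\le1+K^2L^{-8}\sqrt R.$$

Combining the three estimates, the average of $\psi/\kappa_4$ has inner product $1+o(1)$ with $A_j$ and $o(L^{-4})$ with the other atoms. Its entries are $o(1)$ and its norm is $o(\sqrt R)$. Hence it is $R/2$-good. ∎

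### B.4 Decoding and validation

*Proof of Lemma 6.* Let $\|b\|=1$ and $\alpha=|\langle b,A_j\rangle|\ge R_*^{-1/2}$. One of the thresholds lies in $[c_0\alpha/4,c_0\alpha/2]$. At $R=R_*$ the error in (15) is $O(1/L)$. So for this threshold the unnormalized candidate is w.h.p. $\pm\sum\operatorname{sgn}(x_j)\tilde y$.

Each summand has mean $q\,\mathbb E|\xi|\,A_j$. Each of its coordinates has second moment $O(q^2/\rho)$, and is $O(L\sqrt q/\rho)$ w.h.p. Since $Nq\rho\ge L^4$, each coordinate of the sum deviates by $O(Lq\sqrt{N/\rho})$. The relative Euclidean error is $O(L\sqrt{n/(\rho N)})=o(L^{-3})$. ∎

*Proof of Lemma 7.* For a unit vector $v$, put $c=A^Tv$ and $F(v)=\sum_ic_i^4$. Then
$$\mathbb E\langle v,u\rangle^4=\kappa_4F(v)+3q^2\|c\|^4=q\,\mathbb E\xi^4\,\big(F(v)+O(q)\big).$$
By (12), each term of the validation sum is $O(L^{12})$ w.h.p., and its truncated variance is $O(L^{12}q)$. With $t=qh_1\ge L^{29}$, the sum divided by $t\,\mathbb E\xi^4$ differs from $F(v)$ by at most
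$$C\big(L^7/\sqrt t+L^{14}/t+q\big)\le L^{-6}.$$
This holds for all candidates at once, since they are independent of $\mathcal H_3$ and polynomially many.

Let $\mu=L/\sqrt n$ and $I=\{i:c_i^2>\sqrt\mu\}$. Then $|I|\le K^2/\sqrt\mu$, so Gershgorin's theorem gives $\sum_{i\in I}c_i^2\le1+K^2\sqrt\mu$. The other indices contribute at most $K^2\sqrt\mu$ to $F$. Hence
$$\max_ic_i^4\le F(v)\le\max_ic_i^2+2K^2\sqrt\mu.$$
A candidate within $L^{-3}$ of some $\pm A_j$ has $F\ge1-2L^{-6}$ and is accepted. An accepted candidate has $\max_ic_i^2\ge1-2L^{-5}$, so it is within $L^{-2}$ of some $\pm A_j$. ∎

### B.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* If $h\ge L^{14}k/\rho$, then $R_0\le R_*$ and $T=0$. The seeds of Lemma 4 are already $R_*$-good.

Otherwise $h_1=\lfloor h/3\rfloor$, $R_0\le k$ and $T=O(L)$. Each batch contains at least
$$L^{43}nk^2/(\rho^4h_1^2)=L^{33}nq^2R_0^2/\rho^4$$
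pairs. Applying Lemma 5 to each batch in turn gives an $R_*$-good vector for every atom.

In both cases $p\ge L^9m/\rho$, so Lemmas 6 and 7 apply. Every atom has an accepted candidate. Two accepted candidates have inner product $1-o(1)$ in magnitude if they approximate the same atom, and $o(1)$ otherwise. The output therefore has exactly one candidate per atom. There are at most $m^\ell$ seeds, which gives the operation count. ∎

*Proof of Corollary 1.* (i) Let $B$ be a nearest orthogonal matrix to the output, or the identity if the output has the wrong size. For a fresh incomplete sample, obtain $\hat x$ from $B^T\tilde y$ by zeroing the entries smaller than $c_0/2$ in magnitude. Predict $\hat y=B\hat x$.

If the algorithm succeeds, then $\|B-A\|_F^2\le4nL^{-4}$ after relabelling. Write $B^T\tilde y=x+e+e'$, where $e=(B-A)^Ty$ and $e'=B^T(\tilde y-y)$. Both $\mathbb E\|e\|^2$ and $\mathbb E\|(B-A)x\|^2$ are at most $4kL^{-4}$. By (14), $\|e'\|_\infty=o(1)$ w.h.p. On that event,
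$$|\hat x_j-x_j|\le2|e_j|+2|e_j'|\,\mathbf 1\{x_j\ne0\}.$$
Hence $\mathbb E\|\hat y-y\|^2=o(k)$. Since $\|\hat y\|\le\|\tilde y\|$, failure of the algorithm adds only $O(k/(\rho n))$.

If the coordinates are randomly permuted before the algorithm runs, then by symmetry each coordinate has mean squared error $o(q)$. Conditioning on the first entry being hidden costs a factor of at most two.

(ii) The first claim follows from Theorem 4. For the second, put $h'=\lfloor n^{-\epsilon/2}k/\rho\rfloor$. If $h'\ge n/k$, then $h\le h'$. Extra samples cannot increase $\mathrm{MMSE}_D$, so we may apply Theorem 3(a) with $h'$ and $\epsilon/2$. Otherwise $h=o(n/k)$, and Theorem 3(b) applies because $k^2/\rho^4\ge n^{2\epsilon}\cdot n/\rho^2$. ∎
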